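# When does the alternating least squares algorithm converge superlinearly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating least squares method for CP decomposition (CP-AltLS) usually converges linearly at best. Hu, Iwen, Needell, and Wang showed, however, that it converges locally with order at least $N-1$ on orthogonally decomposable tensors with $N$ modes. We ask where else superlinear convergence occurs and what determines its order.

We answer this for every tensor and every regular stationary point in terms of one integer $d$, the *separation*. For an exact decomposition, $d$ is the least number of modes in which two components are orthogonal. Outside a null set of initial guesses, both the serial and the parallel algorithm converge superlinearly if and only if $d\ge3$. The parallel order is then exactly $d-1$. For the serial order we give the best lower bound in terms of $N$ and $d$. It is exact for orthogonally decomposable tensors, and equals $2+\sqrt5$ when $N=3$. We also find the leading term of the linear rate for incoherently decomposable tensors.

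## 1. Introduction

A *CP decomposition* writes a tensor as a sum of rank-one *components*, each an outer product of one *factor* per mode. The *alternating least squares* method computes such a decomposition, or an approximate one, by repeatedly optimizing all the factors of one mode. In the standard *serial* version, each update sees the results of the preceding ones. In the *parallel* version, all modes are updated from the same iterate.

As a block coordinate method, CP-AltLS is expected to converge linearly. Hu, Iwen, Needell, and Wang [4] found an exception: on orthogonally decomposable tensors, it is locally at least as fast as Newton's method. Their hypothesis is that any two components are orthogonal in all $N$ modes, and their exponent is $N-1$. How much of this orthogonality is needed? Does the exponent really count the modes of the tensor? And can superlinear convergence occur for an unrelated reason, such as cancellation between successive updates or against a nonzero residual?

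### 1.1. Prior work

Uschmajew [12] identified the linearization of CP-AltLS with a block Gauss–Seidel iteration and deduced local linear convergence at nondegenerate minima. Oseledets, Rakhuba, and Uschmajew [6, Remark 2.6] noted a sufficient condition for superlinear convergence with two blocks. For approximation by a single component, Espig and Khachatryan [2] gave sublinear, linear, and superlinear examples, the last being orthogonally decomposable.

The closest work is [4]. It proves order at least $N-1$ for orthogonally decomposable tensors of any rank, and linear convergence for incoherently decomposable ones, with explicit radii of convergence. These are upper bounds on the error under sufficient conditions. Singh and Solomonik [11] obtained superlinear convergence for a different alternating method. Their order is the number $\theta_{N,N}$ below, and we adapt their idea of tracking errors one mode at a time.

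Decompositions whose components are pairwise orthogonal in at least *two* modes were studied by Vannieuwenhoven et al. [13] and Ribot et al. [8] in connection with truncation and deflation. The latter construct examples from Latin hypercubes. Codes of distance three appear in work on secant varieties [1]. We know of no earlier result relating these structures to the order of CP-AltLS.

### 1.2. Contributions

We give a necessary and sufficient condition for superlinear convergence to a regular stationary point (Theorem 3.1). No assumption is made on the rank, the coherence, or the residual. For third-order decompositions, the hypothesis of [4] turns out to be necessary. For higher orders it is far from necessary: there are $q\times q\times q\times q$ tensors of rank $q^2$ on which convergence is superlinear.

We then prove two-sided estimates for the order (Theorem 3.3). For orthogonally decomposable tensors, the exponent $N-1$ is exact for the parallel algorithm, whereas the order of the standard algorithm grows like $2^N$. Finally, we determine the asymptotic linear rates in the incoherent case (Theorem 3.4).

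### 1.3. Organization

Section 2 defines regular stationary points and their separation. Section 3 states the three theorems and proves them in Sections 3.1–3.3. Section 4 contains examples, including one showing that regularity cannot be dropped. Four general lemmas on iterations are proved in Appendix A.

## 2. Notation and preliminaries

Throughout, $N\ge3$ and $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$. Inner products and norms of vectors and tensors are Euclidean.

### 2.1. Tensor operations

We write $\circ$ for the outer product, $\odot$ for the Khatri–Rao (columnwise Kronecker) product, and $\mathcal X_{(n)}$ for the mode-$n$ matricization. Given weights $\lambda\in\mathbb R^R$ and factor matrices $A^{(n)}\in\mathbb R^{I_n\times R}$ with unit columns $a_r^{(n)}$, set
$$
\mathcal T_r=a_r^{(1)}\circ\cdots\circ a_r^{(N)},\qquad \mathcal E=\mathcal X-\sum_r\lambda_r\mathcal T_r,
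$$
$$
K^{(n)}=\bigodot_{m\ne n}A^{(m)},\qquad H^{(n)}=(K^{(n)})^\top K^{(n)} .
$$
With $\Lambda=\operatorname{diag}(\lambda)$, we have $\mathcal X_{(n)}=A^{(n)}\Lambda(K^{(n)})^\top+\mathcal E_{(n)}$. We denote by $\mathcal T_r[n:u]$ the tensor obtained from $\mathcal T_r$ by replacing its $n$th factor with $u$, and similarly for several modes.

### 2.2. Stationary points and separation

**Definition 2.1 (Regular stationary point).** The weights and factor matrices form a *regular stationary point* for $\mathcal X$ if every $\lambda_r$ is nonzero, every $H^{(n)}$ is invertible, and $\langle\mathcal E,\mathcal T_r[n:u]\rangle=0$ for all $r,n,u$.

Every rank decomposition is regular, since a dependence among the columns of $K^{(n)}$ would allow a component to be eliminated. Every best rank-$R$ approximation of a tensor of rank at least $R$ is also regular, since it has rank exactly $R$. We exclude the trivial case $R=1$, $\mathcal E=0$ throughout.

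**Definition 2.2 (Separation).** Let $d(\mathcal T_r,\mathcal Z)$ be the least number of factors of $\mathcal T_r$ that must be replaced to obtain a tensor not orthogonal to $\mathcal Z$, with $d(\mathcal T_r,0)=\infty$. The *separation* of a stationary point is
$$
d=\min\Big\{\min_{r\ne s}d(\mathcal T_r,\mathcal T_s),\ \min_r d(\mathcal T_r,\mathcal E)\Big\}\in\{0,\dots,N\}.
$$

Note that $d(\mathcal T_r,\mathcal T_s)=|D_{rs}|$, where
$$
D_{rs}=\{n: a_r^{(n)}\perp a_s^{(n)}\}.
$$

**Definition 2.3 (MDS decomposition).** Let $q\ge2$ and $3\le d\le N$. Let $\mathcal C\subset[q]^N$ be a *maximum distance separable* code, that is, a set of $q^{N-d+1}$ words any two of which differ in at least $d$ positions. Given orthonormal vectors $u_1^{(n)},\dots,u_q^{(n)}$ in each mode and weights $\lambda_r>0$, we call
$$
\mathcal X=\sum_{r\in\mathcal C}\lambda_r\,u^{(1)}_{r_1}\circ\cdots\circ u^{(N)}_{r_N}
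$$
an *MDS decomposition*.

By counting, any choice of symbols in $N-d+1$ positions extends to exactly one word. An MDS decomposition is therefore a regular stationary point of separation $d$. Every orthogonal decomposition (one with orthonormal columns in all modes) with $R\ge2$ nonzero weights is an MDS decomposition with $d=N$: take the constant words and absorb the signs of the weights into one mode.

## 3. Order of convergence of CP-AltLS

Given current factor matrices $B^{(m)}$, the update of mode $n$ replaces $B^{(n)}$ with the column-normalized version of
$$
\hat B=\mathcal X_{(n)}\tilde K\tilde H^{-1},\qquad \tilde K=\bigodot_{m\ne n}B^{(m)},\qquad \tilde H=\tilde K^\top\tilde K. \tag{3.1}
$$
One iteration updates modes $1,\dots,N$ successively (serial) or simultaneously (parallel). These are Algorithms 1 and 2 of [4].

Rescaling a column of some $B^{(m)}$ only rescales a column of $\hat B$. Each algorithm thus induces a rational map $F$ on the product $\mathcal M$ of projective spaces that records the lines spanned by the columns. We regard $F$ as defined where all the matrices $\tilde H$ are invertible and no column of any $\hat B$ vanishes.

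Fix a regular stationary point. It is a fixed point of $F$, so each iterate $F^k$ is defined off a proper algebraic subset of $\mathcal M$. Hence almost every orbit, with respect to the uniform measure, is defined for all time. As in [4], the error after $k$ iterations is
$$
\varepsilon_k=\max_{n,r}\big|\sin\angle(b_r^{(n,k)},a_r^{(n)})\big|.
$$
Convergence is *superlinear* if $\varepsilon_k^{1/k}\to0$. It has *order at least* $\theta>1$ if $-\log\varepsilon_k\ge c\theta^k$ for some $c>0$ and all large $k$. It has *order exactly* $\theta$ if, in addition, $-\log\varepsilon_k=O(\theta^k)$.

Near the fixed point, we represent the lines by
$$
b_r^{(n)}=a_r^{(n)}+e_r^{(n)},\qquad e_r^{(n)}\perp a_r^{(n)}.
$$
Let $V_n$ be the space of such tuples $e^{(n)}=(e_r^{(n)})_r$, and let $e=(e^{(n)})_n$. The error is comparable to $\|e\|$. In these coordinates the update of mode $n$ is
$$
F_n(e)_r=\frac{\hat b_r}{\langle a_r^{(n)},\hat b_r\rangle}-a_r^{(n)}, \tag{3.2}
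$$
which does not depend on $e^{(n)}$. We write $\rho$ for the spectral radius of $F'(0)$, with a subscript when the two algorithms need to be distinguished.

Our first theorem characterizes superlinear convergence.

**Theorem 3.1 (Characterization of superlinear convergence).** *Consider a regular stationary point of separation $d$, and either the serial or the parallel algorithm.*

*(a) If $d\ge3$, the algorithm converges superlinearly from every sufficiently close initial guess.*

*(b) If $d\le2$, then $\rho>0$, and for almost every initial guess in $\mathcal M$, the convergence $\varepsilon_k\to0$ implies $\varepsilon_k^{1/k}\to\rho$. In particular, superlinear convergence to this point has probability zero.*

Writing out the condition $d\ge3$ for $N=3$ gives a converse to the theorem of [4].

**Corollary 3.2 (Third-order tensors).** *If $N=3$, CP-AltLS converges locally superlinearly to a regular stationary point if and only if $(A^{(n)})^\top A^{(n)}=I$ and $(A^{(n)})^\top\mathcal E_{(n)}=0$ for $n=1,2,3$.*

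Our second theorem gives the order. For $3\le d\le N$, let $\beta\in(1,2)$ be the unique positive root of
$$
\beta^{N-1}=1+\beta+\cdots+\beta^{d-2}, \tag{3.3}
$$
and set $\theta_{N,d}=\beta^N$. Note that $\theta_{N,d}>d-1$.

**Theorem 3.3 (Order of convergence).** *Consider a regular stationary point of separation $d\ge3$. From every sufficiently close initial guess, the parallel algorithm converges with order at least $d-1$, and the serial algorithm with order at least $\theta_{N,d}$. Moreover, for almost every initial guess in $\mathcal M$ for which $\varepsilon_k\to0$:*

*(a) the parallel algorithm has order exactly $d-1$;*

*(b) if the point is an MDS decomposition, the serial algorithm has order exactly $\theta_{N,d}$.*

Our third theorem computes $\rho$ for nearly orthogonal factors. For $r\ne s$, let $\Gamma^{rs}$ be the symmetric $N\times N$ matrix with zero diagonal and
$$
\Gamma^{rs}_{nm}=\prod_{l\ne n,m}\langle a_r^{(l)},a_s^{(l)}\rangle\qquad(n\ne m).
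$$

**Theorem 3.4 (Linear rates for incoherently decomposable tensors).** *Fix $N$ and $R\ge2$. Consider decompositions with $\mathcal E=0$, nonzero weights, and $|\langle a_r^{(n)},a_s^{(n)}\rangle|\le\mu$ for all $n$ and $r\ne s$. As $\mu\to0$, uniformly over these decompositions,*
$$
\rho_{\rm par}=\max_{r\ne s}\|\Gamma^{rs}\|_2+o(\mu^{N-2}),\qquad
\rho_{\rm ser}=\max_{r\ne s}|\langle\mathcal T_r,\mathcal T_s\rangle|^{\frac{N-2}{N-1}}+o\big(\mu^{\frac{N(N-2)}{N-1}}\big).
$$
*Neither rate depends on the weights.*

**Remark 3.5.**

(i) Reed–Solomon codes provide MDS decompositions for all $3\le d\le N$, so $\theta_{N,d}$ is the best bound in terms of $N$ and $d$.

(ii) For orthogonal decompositions, $\theta_{3,3}=2+\sqrt5$ and $\theta_{4,4}\approx11.44$, compared with the bounds $2$ and $3$ in [4]. When $d=N$, equation (3.3) gives $\beta=2-\beta^{1-N}$, so $\theta_{N,N}\sim2^N$.

(iii) The worst rates in Theorem 3.4 are asymptotic to $(N-1)\mu^{N-2}$ and $\mu^{N(N-2)/(N-1)}$. They occur when all the inner products equal $\mu$. For $N=3$, the exponent $3/2$ can also be seen in a rank-one example in [2, Remark 1.5].

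(iv) Theorem 3.1 concerns a prescribed limit. When stationary points form a continuum, it does not address how quickly the iterates approach that set.

### 3.1. Separation at most two

The main task is to show that $\rho=0$ forces $d\ge3$. As in [12], we first express $F'(0)$ as a Jacobi or Gauss–Seidel iteration for a symmetric matrix. A determinant argument then rules out cancellation between successive updates. Finally, positivity of the diagonal of $(H^{(m)})^{-1}$ rules out cancellation against the residual.

*Proof of Theorem 3.1.* Part (a) follows from Theorem 3.3, which is proved independently below. We prove part (b).

**Step 1: Linearization.** Let $P$ be the orthogonal projector onto $\operatorname{span}\{\mathcal T_r\}$, and let $Q=I-P$. For $f\in V_n$, put $\mathcal Y_n(f)=\sum_r\lambda_r\mathcal T_r[n:f_r]$. Define bilinear forms on $V_n\times V_m$ by
$$
S_{nm}(f,f')=\langle Q\mathcal Y_n(f),Q\mathcal Y_m(f')\rangle-\sum_r\lambda_r\langle\mathcal E,\mathcal T_r[n:f_r,\,m:f'_r]\rangle, \tag{3.4}
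$$
where the sum is omitted if $n=m$.

The form $S_{nn}$ is positive definite. Indeed, if $\mathcal Y_n(f)=\sum_r c_r\mathcal T_r$, then independence of the columns of $K^{(n)}$ gives $\lambda_rf_r=c_ra_r^{(n)}$, so $f=0$.

Differentiate the normal equations for mode $n$ at $e=0$ in a direction $(\dot e^{(m)})_{m\ne n}$, and let $\dot e^{(n)}$ be the resulting derivative of $F_n$. The derivative of the fitted tensor has the form $\dot{\mathcal Y}=\sum_s\dot\lambda_s\mathcal T_s+\sum_m\mathcal Y_m(\dot e^{(m)})$, and
$$
\langle\dot{\mathcal Y},\mathcal T_r[n:v]\rangle=\sum_{m\ne n}\langle\mathcal E,\mathcal T_r[n:v,\,m:\dot e_r^{(m)}]\rangle\qquad\text{for all }r,v .
$$
For $v=a_r^{(n)}$, the right side vanishes by stationarity, so $\dot{\mathcal Y}=Q\dot{\mathcal Y}$. Taking $v=\lambda_rf_r$ and summing over $r$ then gives $\sum_mS_{nm}(f,\dot e^{(m)})=0$ for all $f\in V_n$.

Choose a basis of each $V_n$ that is orthonormal for $S_{nn}$. The forms (3.4) assemble into a symmetric matrix $S=I+L+L^\top$ with $L$ strictly block lower triangular. We have shown that $\partial F_n/\partial e^{(m)}(0)=-S_{nm}$ for $m\ne n$. Hence
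$$
F'_{\rm par}(0)=I-S,\qquad F'_{\rm ser}(0)=I-(I+L)^{-1}S .
$$

Now suppose that $\rho=0$. Then $L=0$, by symmetry in the parallel case and by Lemma A.1 in the serial case. Thus $S_{nm}=0$ whenever $n\ne m$.

**Step 2: Removing the projector.** Fix $r$, $n$, and $u\perp a_r^{(n)}$. Let $\mathcal Z=\mathcal T_r[n:u]$, and write $P\mathcal Z=\sum_sc_s\mathcal T_s$. Fix also $m\ne n$. For $s\ne r$ and every $v$,
$$
\langle Q\mathcal Z,\mathcal T_s[m:v]\rangle=0 .
$$
For $v=a_s^{(m)}$, this holds because $Q\mathcal T_s=0$. For $v\perp a_s^{(m)}$, it follows from $S_{nm}=0$, because the residual term in (3.4) does not couple different components.

Consequently, all columns of $(Q\mathcal Z)_{(m)}K^{(m)}$ vanish except possibly the $r$th, which we call $w$. Moreover, $\langle a_r^{(m)},w\rangle=\langle Q\mathcal Z,\mathcal T_r\rangle=0$.

Every column of $\mathcal Z_{(m)}$ is a multiple of $a_r^{(m)}$, and $(P\mathcal Z)_{(m)}K^{(m)}=A^{(m)}\operatorname{diag}(c)H^{(m)}$. Multiplying $(Q\mathcal Z)_{(m)}K^{(m)}$ by $(H^{(m)})^{-1}$ and reading off column $s$, we obtain scalars $\alpha_s$ with
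$$
\alpha_s\,a_r^{(m)}-c_s\,a_s^{(m)}=\big((H^{(m)})^{-1}\big)_{rs}\,w\qquad(s\in[R]). \tag{3.5}
$$
For $s=r$, the left side is parallel to $a_r^{(m)}$ and the right side is orthogonal to it. Since $((H^{(m)})^{-1})_{rr}>0$, we conclude that $w=0$.

The coefficients $c_s$ do not depend on $m$. If $c_s\ne0$ for some $s\ne r$, then (3.5) makes $a_s^{(m)}$ parallel to $a_r^{(m)}$ for every $m\ne n$. This contradicts the invertibility of $H^{(n)}$. Hence $P\mathcal Z=c_r\mathcal T_r$, and $c_r=\langle\mathcal Z,\mathcal T_r\rangle=0$. We have proved that
$$
Q\mathcal Z=\mathcal Z\qquad\text{and}\qquad \mathcal Z_{(m)}K^{(m)}=0\quad(m\ne n). \tag{3.6}
$$

**Step 3: Counting orthogonal modes.** The second identity in (3.6) says that
$$
\langle u,a_s^{(n)}\rangle\prod_{l\ne n,m}\langle a_r^{(l)},a_s^{(l)}\rangle=0\qquad\text{for all }u\perp a_r^{(n)}.
$$
Thus $D_{rs}\not\subset\{n,m\}$ whenever $m\neq n$ and the vectors $a_r^{(n)},a_s^{(n)}$ are not parallel. For $r\ne s$, regularity provides such a mode $n$, so $D_{rs}\ne\emptyset$. If $|D_{rs}|\le2$, we could choose $n\in D_{rs}$ and $m\neq n$ with $D_{rs}\subset\{n,m\}$, a contradiction. Hence $|D_{rs}|\ge3$.

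Next, take $f$ and $f'$ in (3.4) supported on the same component $r$, with $n\neq m$. The first term vanishes by (3.6). Therefore $\langle\mathcal E,\mathcal T_r[n:u,\,m:v]\rangle=0$ for $u\perp a_r^{(n)}$ and $v\perp a_r^{(m)}$. Stationarity extends this to all $u$ and $v$, so $d(\mathcal T_r,\mathcal E)\ge3$.

We have shown that $\rho=0$ implies $d\ge3$. If $d\le2$, then $\rho>0$, and Lemma A.2 gives the asserted rate for almost every convergent orbit that stays near the fixed point. Lemma A.3, applied to the set of convergent orbits without this rate, extends the conclusion to $\mathcal M$. ∎

### 3.2. Separation at least three

We first bound each new error by a product of the errors in $d-1$ other modes, which yields the lower bounds on the order. For exactness, Lemma A.4 reduces the problem to finding a single complex orbit that converges no faster. In the parallel case, such an orbit exists because the leading term of $F$ is a gradient. In the serial case, we construct one whose leading terms cannot cancel.

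*Proof of Theorem 3.3.* We allow $e$ to be complex. Inner products are extended bilinearly, so that $F_n$ is holomorphic near $0$, while norms are Hermitian.

**Step 1: Expansion of one update.** Fix $n$. Let $\nu$ be the largest of the norms $\|e^{(m)}\|$ with $m\ne n$, and let $\eta$ be the product of the $d-1$ largest. Put $G=(K^{(n)})^\top\tilde K$, so that
$$
G_{sr}=\prod_{m\ne n}\langle a_s^{(m)},b_r^{(m)}\rangle,\qquad \tilde H_{sr}=\prod_{m\ne n}\langle b_s^{(m)},b_r^{(m)}\rangle .
$$
The diagonal part of $G$ is $I$, and that of $\tilde H$ is $\Delta=I+O(\nu^2)$. For $r\ne s$, each $m\in D_{rs}\setminus\{n\}$ contributes a factor $O(\|e^{(m)}\|)$. The off-diagonal parts $G'$ and $\tilde H'$ are therefore $O(\eta)$.

Expand column $r$ of $\mathcal E_{(n)}\tilde K$ multilinearly in the vectors $e_r^{(m)}$. The terms of degree less than $d-1$ vanish because $d(\mathcal T_r,\mathcal E)\ge d$. This column is thus $w_r+O(\nu\eta)$, where $w_r=O(\eta)$ is its part of degree $d-1$. Hence
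$$
\begin{aligned}
\hat B\Delta&=\big(A^{(n)}\Lambda G+\mathcal E_{(n)}\tilde K\big)(I+\Delta^{-1}\tilde H')^{-1}\\
&=A^{(n)}\Lambda(I+G'-\tilde H')+[w_1\ \cdots\ w_R]+O(\nu\eta).
\end{aligned}
$$

The $(s,r)$ entry of $G'-\tilde H'$ is $O(\nu\eta)$ unless $|D_{rs}|=d$ and $n\in D_{rs}$. Set
$$
x_{sr}^{(m)}=\langle a_s^{(m)},e_r^{(m)}\rangle,\qquad \gamma_{rs}=\prod_{m\notin D_{rs}}\langle a_r^{(m)},a_s^{(m)}\rangle\ne0,
$$
and let $\Pi_r$ be the projector onto $(a_r^{(n)})^\perp$. Substituting into (3.2) gives
$$
F_n(e)=\Phi_n(e)+O(\nu\eta), \tag{3.7}
$$
where
$$
\Phi_n(e)_r=\frac{\Pi_rw_r}{\lambda_r}-\sum_{\substack{s:\ |D_{rs}|=d\\ n\in D_{rs}}}\frac{\lambda_s\gamma_{rs}}{\lambda_r}\Bigg(\prod_{m\in D_{rs}\setminus\{n\}}\big(x_{sr}^{(m)}+x_{rs}^{(m)}\big)-\prod_{m\in D_{rs}\setminus\{n\}}x_{sr}^{(m)}\Bigg)a_s^{(n)}. \tag{3.8}
$$
In particular, $\|F_n(e)\|\le C\eta$ near $0$ for some constant $C$.

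**Step 2: Lower bounds on the order.** Choose $M\ge\max\{1,C\}$ so large that these estimates hold on the complex domain
$$
\Omega=\{e:\|e^{(n)}\|<1/M\text{ for all }n\}.
$$

For the parallel algorithm, let $\theta=d-1$ and $g(e)=M\max_n\|e^{(n)}\|$. Since $d\ge3$,
$$
g(F(e))\le g(e)^\theta\qquad(e\in\Omega). \tag{3.9}
$$

For the serial algorithm, let $\theta=\beta^N$ and $g(e)=\max_n(M\|e^{(n)}\|)^{\beta^{-n}}$. Denote by $z_{kN+n}$ the value of $e^{(n)}$ after $k$ iterations. For $t>N$, the vector $z_t$ is computed from $z_{t-N+1},\dots,z_{t-1}$. We claim that if $g(e)\le\delta<1$, then
$$
\|z_t\|\le M^{-1}\delta^{\beta^t}\qquad(t\ge1). \tag{3.10}
$$
This holds for $t\le N$ by definition. For $t>N$, the largest inductive bounds are those of the $d-1$ oldest vectors, and (3.3) gives
$$
\beta^{t-N+1}+\cdots+\beta^{t-N+d-1}=\beta^t. \tag{3.11}
$$
Hence $\|z_t\|\le CM^{1-d}\delta^{\beta^t}$, which proves the claim. In particular, (3.9) holds for the serial algorithm too.

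In both cases $F(\Omega)\subset\Omega$, and for real $e\in\Omega$ the quantities $-\log\varepsilon_k$ and $-\log g(F^k(e))$ are comparable for large $k$. This proves the lower bounds.

The function $\log g$ is plurisubharmonic. By Lemmas A.4 and A.3, parts (a) and (b) will follow once we find a compact set $\Omega_0\subset\Omega$ and $c>0$ such that
$$
\max_{e\in\Omega_0}g(F^k(e))\ge c^{\theta^k}\qquad\text{for all }k. \tag{3.12}
$$

**Step 3: Exactness for the parallel algorithm.** Consider the homogeneous polynomial of degree $d$ given by
$$
\begin{aligned}
\psi(e)={}&\sum_r\lambda_r\sum_{\sigma\subset[N],\,|\sigma|=d}\big\langle\mathcal E,\mathcal T_r[m:e_r^{(m)},\ m\in\sigma]\big\rangle\\
&-\sum_{r<s,\ |D_{rs}|=d}\lambda_r\lambda_s\gamma_{rs}\Bigg(\prod_{m\in D_{rs}}\big(x_{sr}^{(m)}+x_{rs}^{(m)}\big)-\prod_{m\in D_{rs}}x_{sr}^{(m)}-\prod_{m\in D_{rs}}x_{rs}^{(m)}\Bigg).
\end{aligned}
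$$
Comparison with (3.8) shows that $\Phi_n(e)_r=\lambda_r^{-2}\nabla_{e_r^{(n)}}\psi$. Thus $\Phi=(\Phi_n)_n$ is the gradient of $\psi$ for the inner product $\sum_{n,r}\lambda_r^2\langle e_r^{(n)},f_r^{(n)}\rangle$.

We claim that $\psi\ne0$. Monomials in the $r$th summand of the first line involve only component $r$. Those in the $(r,s)$ summand of the second line involve both $r$ and $s$. Distinct summands therefore cannot cancel, and it suffices to find one that is nonzero.

- If $|D_{rs}|=d$ for some pair, its summand is nonzero because the $2d$ linear forms appearing in it are independent.
- Otherwise, $d(\mathcal T_r,\mathcal E)=d$ for some $r$. By minimality, the $d$ replacement vectors can be taken orthogonal to the factors they replace. The $r$th summand is then nonzero.

Let $v$ maximize $|\psi|$ on the real unit sphere of this inner product. By Lagrange multipliers and Euler's identity, $\Phi(v)=\alpha v$ with $\alpha=d\,\psi(v)\ne0$. Since $F=\Phi+O(\|e\|^{\theta+1})$ and $\Phi$ is homogeneous of degree $\theta=d-1$, induction gives
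$$
F^k(\zeta v)=\alpha^{(\theta^k-1)/(\theta-1)}\,\zeta^{\theta^k}v+O(\zeta^{\theta^k+1})\qquad(\zeta\to0).
$$
Fix $\zeta_0>0$ with $\zeta_0v\in\Omega$. Every map $\zeta\mapsto F^k(\zeta v)$ is holomorphic on a neighbourhood of the disc $|\zeta|\le\zeta_0$. Cauchy's estimate for the coefficient of $\zeta^{\theta^k}$ gives (3.12) with $\Omega_0=\{\zeta v:|\zeta|=\zeta_0\}$.

**Step 4: Exactness for the serial algorithm.** Consider an MDS decomposition, so that $\mathcal E=0$ and $\gamma_{rs}=1$. By the *coordinates* of $e^{(n)}$ we mean the numbers $\langle u_j^{(n)},e_r^{(n)}\rangle$ with $r\in\mathcal C$ and $j\in[q]\setminus\{r_n\}$. Set $h=(\beta-1)\beta^{1-N}$ and $\kappa=\max_r\lambda_r/\min_r\lambda_r$. We construct a real orbit with the following property for every $t$:

$(\ast)$ The coordinates of $z_t$ have a common sign and have modulus at least $M\delta^{(1+h)\beta^t}$.

For $t\le N$, let all coordinates equal $M\delta^{(1+h)\beta^t}$, with no component outside the span of the $u_j^{(t)}$. Given $M$, a sufficiently small $\delta$ ensures that $g(e)\le\delta$. Then (3.10) holds for all $t$.

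Let $t>N$ correspond to mode $n$, assume $(\ast)$ for earlier times, and put $\sigma=\{n,n+1,\dots,n+d-1\}$ modulo $N$. The modes in $\sigma\setminus\{n\}$ hold the $d-1$ oldest vectors. Given $r$ and $j\ne r_n$, exactly one word $s$ has $s_n=j$ and agrees with $r$ outside $\sigma$. Since $|D_{rs}|\geq d$, we have $D_{rs}=\sigma$. The $(r,j)$ coordinate of (3.8) thus contains exactly one term with $D_{rs}=\sigma$.

The numbers $x_{sr}^{(m)}$ and $x_{rs}^{(m)}$ in this term are coordinates in mode $m$. By $(\ast)$, the sign of the term does not depend on $(r,j)$. By $(\ast)$ and (3.11), its modulus is at least
$$
\kappa^{-1}\prod_{m\in\sigma\setminus\{n\}}|x_{rs}^{(m)}|\ \ge\ \kappa^{-1}M^{d-1}\delta^{(1+h)\beta^t}.
$$

Every other term of this coordinate uses a different set of $d-1$ modes, which raises the exponent (3.11) by at least $(\beta-1)\beta^{t-N+1}=h\beta^t$. In the remainder of (3.7), the factor $\nu$ raises it by $\beta^{t-N+1}\ge h\beta^t$. By (3.10), these contributions total at most $C'\delta^{(1+h)\beta^t}$, where $C'$ does not depend on $M$, $\delta$, or $t$.

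If $M\ge\max\{2\kappa,C'\}$, which we may assume, then $(\ast)$ follows for $t$. Hence (3.12) holds with $\Omega_0$ consisting of this one initial guess. ∎

### 3.3. Incoherently decomposable tensors

For small coherence, the linearized update splits to leading order into independent problems for the pairs of components. In the serial algorithm, the dominant contribution to each update again comes from the oldest mode.

*Proof of Theorem 3.4.* For small $\mu$, each $A^{(n)}$ has independent columns, so the decomposition is regular. Since $\mathcal E=0$, equation (3.1) reads
$$
\hat B=A^{(n)}\Lambda-A^{(n)}\Lambda(\tilde K-K^{(n)})^\top\tilde K\tilde H^{-1}.
$$
Set $y_{sr}^{(n)}=\lambda_r\langle a_s^{(n)},e_r^{(n)}\rangle$ for $s\ne r$. The map $e\mapsto y$ is surjective, and the derivative of $\hat B$ at $0$ depends on $e$ only through $y$. We may therefore compute both spectral radii in the variables $y$. In these variables, the linearized update is
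$$
y_{ir}^{(n)}\leftarrow-\sum_{s\ne r}\langle a_i^{(n)},\Pi_ra_s^{(n)}\rangle\sum_{j\ne s}\big((H^{(n)})^{-1}\big)_{jr}\sum_{m\ne n}\Gamma^{sj}_{nm}\,y_{js}^{(m)}. \tag{3.13}
$$
The weights do not appear.

Write (3.13) as $y^{(n)}\leftarrow\sum_{m\ne n}J_{nm}y^{(m)}$. We have $\langle a_i^{(n)},\Pi_ra_s^{(n)}\rangle=\delta_{is}+O(\mu)$ for $i,s\ne r$, and $(H^{(n)})^{-1}=I+O(\mu)$. Hence
$$
J_{nm}=J^0_{nm}+O(\mu^{N-1}),\qquad (J^0_{nm}y)_{sr}=-\Gamma^{rs}_{nm}\,y_{rs}.
$$
The block matrix $J^0$ is the direct sum over $r<s$ of the matrices $-\Gamma^{rs}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The spectral radius is uniformly continuous on bounded sets of matrices of a fixed size. Applying this fact to $\mu^{2-N}J$ gives the formula for $\rho_{\rm par}$.

A number $z\ne0$ is an eigenvalue of the serial iteration if and only if
$$
y^{(n)}=\sum_{m<n}J_{nm}y^{(m)}+z^{-1}\sum_{m>n}J_{nm}y^{(m)}\qquad(n\in[N])
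$$
has a nonzero solution. Put $\tau=\mu^{(N-2)/(N-1)}$, $z=(\tau\omega)^N$, and $y^{(n)}=(\tau\omega)^nv_n$. With mode indices taken modulo $N$, the system becomes
$$
\omega^{N-1}v_n=\sum_{j=1}^{N-1}(\tau\omega)^{N-1-j}\,\mu^{2-N}J_{n,n-j}\,v_{n-j}.
$$
Its determinant is a monic polynomial in $\omega$. The coefficients differ by $O(\tau)$ from those of $\det(\omega^{N-1}I-W)$, where
$$
(Wv)_n=\mu^{2-N}J^0_{n,n+1}v_{n+1}.
$$
The operators $W$ are uniformly bounded. By continuity of roots, the largest root therefore has modulus $\rho(W)^{1/(N-1)}+o(1)$, uniformly.

On the two coordinates $(v_n)_{rs}$ and $(v_n)_{sr}$, the operator $W^N$ acts as a permutation multiplied by
$$
\pm\mu^{N(2-N)}\prod_{l=1}^N\Gamma^{rs}_{l,l+1}=\pm\mu^{N(2-N)}\langle\mathcal T_r,\mathcal T_s\rangle^{N-2}.
$$
Thus $\rho(W)^N=\mu^{N(2-N)}\max_{r\ne s}|\langle\mathcal T_r,\mathcal T_s\rangle|^{N-2}$. Substituting this into $\rho_{\rm ser}=\tau^N\big(\rho(W)^{N/(N-1)}+o(1)\big)$ completes the proof. ∎

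## 4. Examples

In this section, the vectors $u_i$ are standard basis vectors.

### 4.1. Two orthogonal modes do not suffice

For $0<|c|<1$, let
$$
\mathcal X=u_1\circ u_1\circ u_1+u_2\circ u_2\circ\big(c\,u_1+\sqrt{1-c^2}\,u_2\big).
$$
The components are orthogonal, and every $H^{(n)}$ is the identity. Nevertheless, $d=2$. The update (3.13) becomes
$$
y^{(1)}_{sr}\leftarrow-c\,y^{(2)}_{rs},\qquad y^{(2)}_{sr}\leftarrow-c\,y^{(1)}_{rs},\qquad y^{(3)}\leftarrow0.
$$
Hence $\rho_{\rm par}=|c|$ and $\rho_{\rm ser}=c^2$, and both can be arbitrarily close to $1$.

### 4.2. Overcomplete tensors

For odd $q\ge3$ and positive weights, let
$$
\mathcal X=\sum_{i,j\in\mathbb Z_q}\lambda_{ij}\,u_i\circ u_j\circ u_{i+j}\circ u_{i-j}.
$$
Any two of the four indices determine $(i,j)$, so this is an MDS decomposition with $N=4$ and $d=3$. Its $q^2\times q^2$ flattening is invertible, so $\mathcal X$ has rank $q^2$. Every factor matrix has repeated columns and hence coherence $1$. Even so, the parallel algorithm has order exactly $2$, and the serial algorithm has order exactly $\theta_{4,3}\approx3.08$.

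No superlinearly attracting regular stationary point in this format has more components. In general, if $d\ge3$, the restrictions of the components to any $N-2$ modes are pairwise orthogonal. Thus $R$ is at most the product of the $N-2$ smallest dimensions. This is the argument of [8, Lemma 2.10] with one more mode removed.

### 4.3. Regularity cannot be dropped

Let $N\ge6$ be even, and let $\mathcal X=u_1\circ\cdots\circ u_1+u_2\circ\cdots\circ u_2$ with $I_n=R=2$. Suppose that the columns of $B^{(m)}$ are proportional to $(1,x_m)$ and $(1,-y_m)$, where $0<x_m,y_m\le\nu$ and $\nu$ is small. With sums and products over $m\ne n$, the entries of $\tilde H$ are
$$
h_{11}=\prod(1+x_m^2),\qquad h_{22}=\prod(1+y_m^2),\qquad h_{12}=\prod(1-x_my_m).
$$
The update (3.1) preserves this form and gives
$$
x_n\leftarrow\frac{h_{22}\prod x_m+h_{12}\prod y_m}{h_{22}-h_{12}}=(1+O(\nu^2))\,\frac{\prod x_m+\prod y_m}{\sum y_m(x_m+y_m)},
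$$
with the symmetric formula for $y_n$.

Up to a factor $1+O(\nu^2)$, the new ratio $x_n/y_n$ is a weighted mean of the ratios $x_m/y_m$. As long as these ratios lie in $[\frac14,4]$, the new $x_n$ and $y_n$ are $O(\nu^{N-3})$. Start with ratios in $(\frac12,2)$ and $\nu$ sufficiently small. The successive values of $\nu^2$ then have a small sum, so the ratios stay in $[\frac14,4]$.

On this open set of initial guesses, both algorithms therefore drive *both* components superlinearly to $u_1\circ\cdots\circ u_1$. The limiting components are orthogonal in no mode, and the limiting matrices $H^{(n)}$ are singular. This is a provable instance of several components pursuing the same factor, a failure described empirically by Sharan and Valiant [10].

## 5. Conclusion

At a regular stationary point, CP-AltLS converges superlinearly exactly when every component is separated by at least three modes from the other components and from the residual. The exponent $N-1$ of [4] is the case $d=N$ of the exact parallel order $d-1$, and the standard serial algorithm always has a strictly higher order.

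We have determined the exact serial order only for MDS decompositions, which include the orthogonal ones. For other patterns of orthogonality, we have only the lower bound $\theta_{N,d}$. Unlike [4], we have not estimated radii of convergence. A classification at singular limits remains open, and Section 4.3 shows that it must take a different form.

## Appendix A. Technical lemmas

The first lemma starts from the identity behind the Ostrowski–Reich theorem [14].

**Lemma A.1.** *Let $L\in\mathbb R^{p\times p}$ be strictly lower triangular, let $S=I+L+L^\top$, and let $J=I-(I+L)^{-1}S$. If $J$ is nilpotent, then $L=0$.*

*Proof.* Since $(I+L)+(I+L)^\top-S=I$, we have $S-J^\top SJ=(I-J)^\top(I-J)$. Telescoping gives
$$
S=\sum_{k=0}^{p-1}(J^k)^\top(I-J)^\top(I-J)J^k .
$$
As $I-J$ is invertible, $S$ is positive definite. Moreover, $\det S=\det(I+L)\det(I-J)=1$ and $\operatorname{tr}S=p$. The arithmetic and geometric means of the eigenvalues of $S$ thus both equal $1$, so $S=I$. ∎

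The second lemma uses the standard invariant cone argument of stable manifold theory [9].

**Lemma A.2.** *Let $F$ be a $C^1$ map near $0\in\mathbb R^p$ with $F(0)=0$, and suppose that $J=F'(0)$ has spectral radius $\rho>0$. There is an open neighbourhood $U$ of $0$ with the following property. For almost every $x$ whose orbit $x_k=F^k(x)$ stays in $U$ and tends to $0$, we have $\|x_k\|^{1/k}\to\rho$.*

*Proof.* Write $x=x'+x''$ according to the $J$-invariant splitting $\mathbb R^p=V'\oplus V''$, where $V'$ belongs to the eigenvalues of modulus $\rho$. Choose norms and constants $0\le\alpha''<\alpha'<\rho$ such that $|Jx'|\ge\alpha'|x'|$ and $|Jx''|\le\alpha''|x''|$. Put $|x|=\max\{|x'|,|x''|\}$. Choose $U$ so that $F-J$ is $\tau$-Lipschitz on $U$, where $\alpha''+\tau<\alpha'-\tau$.

Let $\mathcal K=\{x:|x'|\ge|x''|\}$. If $x,y\in U$ and $x-y\in\mathcal K$, then
$$
F(x)-F(y)\in\mathcal K,\qquad |F(x)-F(y)|\ge(\alpha'-\tau)|x-y|. \tag{A.1}
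$$
An orbit in $U$ that never meets $\mathcal K\setminus\{0\}$ satisfies $|x_{k+1}|=|x_{k+1}''|\le(\alpha''+\tau)|x_k|$. By (A.1), two such orbits cannot start at distinct points of the same translate of $V'$. Their starting points form a Borel set, which is null by Fubini's theorem.

Any other orbit in $U$ eventually stays in $\mathcal K\setminus\{0\}$, by (A.1) with $y=0$. If it tends to $0$, then $x'_{k+1}=Jx'_k+o(|x'_k|)$. For every $\epsilon>0$, a rescaled Jordan basis gives a norm on $V'$ in which $J$ stretches every vector by a factor in $[\rho-\epsilon,\rho+\epsilon]$. Hence $|x_k|^{1/k}\to\rho$. ∎

The maps of Section 3 need not be locally invertible anywhere, so the preimage of a null set need not be null. The next lemma handles this difficulty.

**Lemma A.3.** *Let $F$ be one of the maps of Section 3. Let $W\subset\mathcal M$ be a Borel set of points whose orbits are defined and converge to the fixed point. Suppose that, wherever $F(x)$ is defined, $x\in W$ if and only if $F(x)\in W$. Let $U$ be an open neighbourhood of the fixed point, and let $W_U$ consist of the points of $W$ whose orbits stay in $U$. If $W_U$ is null, then so is $W$.*

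*Proof.* Let $r_k$ be the maximal rank of the derivative of $F^k$. Since $F^k$ is rational, this rank is attained off a proper algebraic subset of $\mathcal M$. Almost every point is therefore *generic*, in the sense that all iterates are defined there and attain their maximal ranks. The sequence $r_k$ is nonincreasing, so it has a constant value $r_*$ for all $k\ge\ell$, say.

Fix $j$, and let $x$ be generic with $y=F^j(x)\in W_U$. By the chain rule, $F^\ell$ has rank at least $r_*$ at $y$, and hence constant rank $r_*$ near $y$. By the constant rank theorem, $F^\ell$ maps a small neighbourhood $O$ of $y$ submersively onto an embedded $r_*$-dimensional submanifold $\Sigma$. We may assume that $F^i(O)\subset U$ for $0\le i\le\ell$. Then
$$
O\cap F^{-\ell}(W_U)=O\cap W_U .
$$
This set is null, so $W_U\cap\Sigma$ is null in $\Sigma$.

Near $x$, the map $F^{j+\ell}$ is a submersion into $\Sigma$, and it sends $F^{-j}(W_U)$ into $W_U\cap\Sigma$. Thus $F^{-j}(W_U)$ is null in a neighbourhood of each of its generic points, and is therefore null. Finally, $W=\bigcup_jF^{-j}(W_U)$. ∎

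The last lemma uses the potential function of a superattracting fixed point, an idea from complex dynamics [3]. We need three standard facts [5, 7]:

- On a connected open set, a decreasing limit of plurisubharmonic functions is plurisubharmonic or identically $-\infty$.
- Such a limit, if equal to $-\infty$ on a nonempty open subset, is identically $-\infty$.
- A subharmonic function on a disc that equals $-\infty$ on a real set of positive length is identically $-\infty$.

**Lemma A.4.** *Let $\Omega\subset\mathbb C^p$ be open and connected, and let $F:\Omega\to\Omega$ be holomorphic. Let $g:\Omega\to[0,1)$ be continuous, with $\log g$ plurisubharmonic and $g\circ F\le g^\theta$ for some $\theta>1$. Suppose that (3.12) holds for some compact $\Omega_0\subset\Omega$ and some $c>0$. Then $\theta^{-k}\log g(F^k(e))$ has a finite negative limit for almost every $e\in\Omega\cap\mathbb R^p$.*

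*Proof.* The functions $\varphi_k=\theta^{-k}\log(g\circ F^k)$ are negative and plurisubharmonic, and they decrease to a limit $\varphi$. The sets $\{e\in\Omega_0:\varphi_k(e)\ge\log c\}$ are compact, nested, and nonempty. They have a common point, so $\varphi\not\equiv-\infty$.

Suppose that $\varphi=-\infty$ on a real set of positive measure in a polydisc contained in $\Omega$. We show by induction on $p$ that $\varphi=-\infty$ on the whole polydisc. The case $p=1$ is the third fact above. For $p>1$, Fubini's theorem and that fact give $\varphi(\,\cdot\,,x)\equiv-\infty$ for a set of $x\in\mathbb R^{p-1}$ of positive measure. The inductive hypothesis then applies to $\varphi(\zeta,\,\cdot\,)$ for every $\zeta$ in the first disc.

It would follow that $\varphi\equiv-\infty$ on $\Omega$, a contradiction. Since countably many such polydiscs cover $\Omega\cap\mathbb R^p$, the limit is finite almost everywhere on that set. ∎
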